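\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\msd}{\overline{\mu}_2}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\bM}{\mathbf M}
\newcommand{\cP}{\mathcal P}
\newcommand{\tW}{\widetilde W}

\begin{document}

\title{A sharp threshold for the asymptotic distribution of the whole pathwise mean squared displacement curve}
\author{Claude}
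\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In single particle tracking, diffusivity is read from the curve of pathwise mean squared displacements (MSD). For Gaussian motion with stationary increments and diffusion exponent $\alpha\in(0,2)$, Didier and Zhang found the weak limit of a fixed number of points of this curve, at lags in a restricted range. We determine how many points can be described at once. For a path of length $n$, the MSD vector at the lags $h,2h,\dots,mh$ is approximated in total variation by a Gaussian vector, with one independent Rosenblatt component when $\alpha>3/2$, if and only if $m^{\max(2,\alpha+1/2)}h/n\to0$. If this quantity diverges, the two laws are asymptotically singular. For $\alpha>3/2$ the threshold is set by the two ends of the observed path. The spectral density need not be smooth and $h$ need not grow. For fixed $m$ we obtain the earlier limit theorem under weaker hypotheses, with a corrected normalization at $\alpha=3/2$.
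\end{abstract}

\section{Introduction}

A tracking experiment records the positions $X(1),\dots,X(n)$ of a probe particle in a complex fluid. The fluid is characterized through the mean squared displacement (MSD) $\mu_2(t)=EX^2(t)$, which typically behaves like $\theta t^\alpha$ for large $t$. The motion is called anomalous when the diffusion exponent $\alpha$ differs from 1. With one path, $\mu_2$ is estimated by
\begin{equation}\label{msd}
\msd(t)=\frac1{n-t}\sum_{j=1}^{n-t}\big(X(j+t)-X(j)\big)^2 .
\end{equation}
It is common to plot \eqref{msd} at many consecutive lags, choose a range by looking at the plot, and fit a power law there. The law of the outcome depends on the joint law of the whole curve.

Didier and Zhang (2017) obtained the weak limit of $(\msd(w_1h),\dots,\msd(w_mh))$ for a class of Gaussian processes with stationary increments. The limit is Gaussian for $\alpha\le3/2$. For $\alpha>3/2$ it is of the type found by Rosenblatt (1961) and Taqqu (1975). In their theorem, $m$ and $w_1,\dots,w_m$ are fixed, the spectral density obeys a H\"older-type condition at the origin, and
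\begin{equation}\label{DZ}
n^{1/(1+\delta/2)}\ll h\ll n/\log^2n
\end{equation}
for a model constant $\delta\le\alpha/2$. In particular $h\gg n^{2/3}$. For $\alpha\ge3/2$ the limit has rank one, so it describes a single direction of the vector. Zhang et al.\ (2018) built estimators and heterogeneity tests on this theorem.

Related results are known for other quadratic statistics. At fixed lags, Hosking (1996) showed that differences of sample autocovariances are asymptotically Gaussian even in the Rosenblatt regime. Asymptotic independence of Gaussian and Rosenblatt components in fixed dimension was proved by Bai and Taqqu (2013) and Nourdin and Rosi\'nski (2014). With a growing number of lags and short memory, Xiao and Wu (2011) treat the maximum and the sum of squares of the deviations of the sample autocovariances. The closest result in total variation that we know is due to Butucea, Meister and Rohde (2024). They prove joint normality of $K$ quadratic forms in $n$ Gaussian variables when $K^{10}\log n=o(n)$ and the covariance eigenvalues are bounded away from zero and infinity. The latter condition fails for the increments of an anomalous diffusion.

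We give a necessary and sufficient condition, for every $\alpha\in(0,2)$. Theorem \ref{main} states that the Gaussian, or Gaussian--Rosenblatt, approximation of $(\msd(h),\dots,\msd(mh))$ is valid in total variation exactly when
\[
m\ll (n/h)^{1/2}\quad(\alpha\le3/2),\qquad\qquad m\ll (n/h)^{2/(2\alpha+1)}\quad(\alpha\ge3/2).
\]
Since the distance is total variation, the approximation passes to every statistic computed from these lags, including those that involve a data-driven choice among them. The first threshold comes from skewness accumulated over $m$ frequency bands. It is detected by a cubic statistic, as is the transition for Wishart matrices in Bubeck et al.\ (2016). The second has a different cause: the sum in \eqref{msd} loses terms at the ends of the path as the lag grows.

The proof uses the Malliavin--Stein method (Nourdin and Peccati 2012), in the conditional form developed for asymptotic independence by Pimentel (2022) and Tudor (2023), together with the classical localization of the Malliavin matrix. The usual symmetric kernels do not reach the threshold when $\alpha>1$. We represent the end terms by a non-symmetric kernel instead, using the splitting into high and low frequencies behind the paraproduct of Bony (1981).

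Section \ref{s2} gives the assumptions and Section \ref{s3} the results. The proofs are in the Appendix.

\section{Preliminaries and assumptions}\label{s2}

The constants $c,C>0$ may depend on the law of $X$, but not on $n$, $h$ or $m$. We write $a\asymp b$ if $ca\le b\le Ca$. The total variation distance is $\dtv(U,V)=\sup_B|P(U\in B)-P(V\in B)|$. Throughout, $w(x)=|x|^{1-\alpha}$.

\medskip
\noindent{\sc Assumption (B1)}: $\{X(t)\}_{t\in\mathbb Z}$ is a centered Gaussian process with $X(0)=0$. Its unit increments are stationary with autocovariance $\int_{-\pi}^\pi e^{ijx}f(x)\,dx$. For some $\alpha\in(0,2)$, the ratio $f/w$ is bounded and tends to a constant $c_f>0$ at the origin.
\medskip

Let $h_0$ be the least positive integer such that $f/w$ is bounded away from zero on $0<|x|\le\pi/h_0$. It exists by (B1).

\medskip
\noindent{\sc Assumption (B2)}: the integers $h=h(n)\ge h_0$ and $m=m(n)\ge1$ satisfy $mh<n$ and $h/n\to0$.

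\begin{example}\label{ex}
Didier and Zhang (2017) assume that
\[
X(t)=C_\alpha\int_{\mathbb R}\frac{e^{itx}-1}{ix}\,\frac{s(x)}{|x|^{(\alpha-1)/2}}\,\widetilde B(dx),
\]
where $\widetilde B$ is a complex Brownian measure, $s$ is bounded, and $|s(x)|^2=1+O(|x|^{\delta_0})$ near 0 for some $\delta_0>0$. Then
\[
f(x)=C_\alpha^2|e^{ix}-1|^2\sum_{l\in\mathbb Z}|s(x+2\pi l)|^2|x+2\pi l|^{-1-\alpha}.
\]
The terms with $l\ne0$ contribute $O(x^2)$. So (B1) holds with $c_f=C_\alpha^2$ as soon as $|s(x)|\to1$ at the origin, at any rate. For fractional Brownian motion and the integrated fractional Ornstein--Uhlenbeck process, $h_0=1$. This remains true when i.i.d.\ Gaussian errors are added to the recorded positions, since they add a multiple of $|e^{ix}-1|^2$ to $f$.
\end{example}

We use the model only through the following facts about the rescaled increments
\[
Y(j)=h^{-\alpha/2}\big(X(j+h)-X(j)\big).
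\]

\begin{proposition}\label{spec}
Under (B1), $EY(j)Y(l)=\int e^{i(j-l)x/h}f_h(x)\,dx$ for an even function $f_h\ge0$ supported on $[-\pi h,\pi h]$, and the following hold.
\begin{itemize}
\item[(i)] $f_h(x)\le C\sin^2(x/2)|x|^{-1-\alpha}$. If $h\ge h_0$, then $f_h\ge cw$ on $[-\pi,\pi]$.
\item[(ii)] $f_h(x)/w(x)\to c_f$ as $x\to0$, uniformly in $h$. For $x\ne0$, $f_h(x)\to f_\infty(x):=c_f|e^{ix}-1|^2|x|^{-1-\alpha}$ as $h\to\infty$.
\item[(iii)] Each sequence $\{Y(r+ih)\}_{i\in\mathbb Z}$ has spectral density $\sum_lf_h(\cdot+2\pi l)\le Cw$ on $[-\pi,\pi]$.
\item[(iv)] $\mu_2(t)\le Ct^\alpha$ for $t\ge0$, and $\mu_2(t)\sim\theta t^\alpha$ as $t\to\infty$, where $\theta=\int f_\infty$.
\end{itemize}
\end{proposition}

For $\alpha\le3/2$, let $\zeta_\alpha$ be standard normal. For $\alpha>3/2$, let $\zeta_\alpha$ be a standard Rosenblatt variable. This is the double Wiener--It\^o integral of
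\begin{equation}\label{ros}
k_\alpha(x,y)=\frac{e^{i(x+y)}-1}{i(x+y)}\,|xy|^{(1-\alpha)/2},
\end{equation}
divided by its standard deviation (Dobrushin and Major 1979).

\begin{definition}
Let $\bM_n=(\msd(h),\msd(2h),\dots,\msd(mh))^T$, let $R_n$ be $\msd(h)$ standardized to mean 0 and variance 1, and let $\mathbf b_n=\Cov(\bM_n,R_n)$. The \emph{comparison vector} is
\[
\bM_n^*=E\bM_n+\zeta_\alpha\mathbf b_n+\mathbf Z_n,\qquad \mathbf Z_n\sim\mathcal N\big(0,\Cov(\bM_n)-\mathbf b_n\mathbf b_n^T\big),
\]
with $\mathbf Z_n$ independent of $\zeta_\alpha$.
\end{definition}

Thus $\bM_n^*$ has the mean and covariance of $\bM_n$. It is Gaussian when $\alpha\le3/2$.

\section{The asymptotic distribution of the MSD curve}\label{s3}

\begin{theorem}\label{main}
Assume (B1) and (B2), and put
\[
d_n=\dtv(\bM_n,\bM_n^*),\qquad \rho_n=\frac hn\,m^{\max(2,\,\alpha+1/2)}.
\]
\begin{itemize}
\item[(i)] $d_n\to0$ if and only if $\rho_n\to0$.
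\item[(ii)] If $\rho_n\to\infty$, then $d_n\to1$.
\item[(iii)] If $\alpha\le1$, $m\ge3$ and $\rho_n\to0$, then $c_\varepsilon\rho_n^{1/2+\varepsilon}\le d_n\le C\rho_n^{1/2}$ for every $\varepsilon>0$ and all large $n$.
\end{itemize}
\end{theorem}

Part (iii) identifies the exponent of the rate throughout the diffusive and subdiffusive range. For fixed $m$, the condition $\rho_n\to0$ is just $h=o(n)$, and the limit is explicit.

\begin{corollary}\label{cor}
Assume (B1). Let $m$ be fixed, $h\to\infty$ and $h/n\to0$, and put $\tau=\theta\alpha(\alpha-1)/2$. Then
\[
\frac{1}{a_nh^\alpha}\big(\msd(kh)-\mu_2(kh)\big)_{k=1,\dots,m}\stackrel d\to\mathbf Z,
\]
where $a_n$ and $\mathbf Z$ are as follows.
\begin{itemize}
\item[(i)] If $\alpha<3/2$, then $a_n=(h/n)^{1/2}$ and $\mathbf Z\sim\mathcal N(0,\Sigma)$, with
\[
\Sigma_{kl}=4\pi c_f^2\int_{\mathbb R}|e^{ikx}-1|^2|e^{ilx}-1|^2|x|^{-2-2\alpha}\,dx .
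\]
In this case the convergence holds in total variation.
\item[(ii)] If $\alpha=3/2$, then $a_n=\{(h/n)\log(n/h)\}^{1/2}$ and $Z_k=2\tau k^2\zeta_\alpha$.
\item[(iii)] If $\alpha>3/2$, then $a_n=(h/n)^{2-\alpha}$ and $Z_k=\big\{\frac{2}{(2\alpha-3)(\alpha-1)}\big\}^{1/2}\tau k^2\zeta_\alpha$.
\end{itemize}
\end{corollary}

\begin{remark}
Integer lags $w_1h,\dots,w_mh$ are fixed multiples of $h/q$, where $q$ is the least common denominator of the $w_k$. By Example \ref{ex}, Corollary \ref{cor} therefore covers the setting of the main theorem of Didier and Zhang, without the H\"older condition and without either restriction in \eqref{DZ}.

It also corrects two points in that theorem as stated in arXiv:1507.06567. At $\alpha=3/2$, the factor $\log n$ must be $\log(n/h)$. This changes the limit, because \eqref{DZ} forces $\limsup\log(n/h)/\log n\le3/11$. For $\alpha<3/2$, the covariance needs a factor $2\pi$ from Parseval's identity. As a check, our formula gives the classical value $\Sigma_{11}=4/3$ for standard Brownian motion.
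\end{remark}

\begin{remark}
The limits in (ii) and (iii) have rank one, whereas $\bM_n^*$ has full rank for large $n$ when $\rho_n\to0$. So Theorem \ref{main} also describes the other $m-1$ directions. Its proof shows that the contrasts $(n-kh)\msd(kh)-k^2(n-h)\msd(h)$, $2\le k\le m$, are then jointly asymptotically Gaussian for every $\alpha$.
\end{remark}

\begin{remark}
Informally, the exponent $\alpha+1/2$ arises as follows. Take $h=1$. The second difference in $k$ of $(n-k)\msd(k)$ consists of a sum of lagged products of increments, whose Gaussian fluctuations have variance of order $n$, and of end terms. Each end term is one increment times a displacement over $k$ steps. The displacement varies slowly in $k$, so it acts as a random change of variance, of relative size $m^\alpha/n$, shared by about $m$ coordinates. Such a change becomes visible when it exceeds $m^{-1/2}$.
\end{remark}

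\section{Conclusion}

We have found the exact order of the number of equally spaced lags up to which the pathwise MSD curve can be replaced by its Gaussian or Gaussian--Rosenblatt counterpart. Below the threshold the replacement is valid for all statistics at once. Above it, some statistic separates the two laws, although particular statistics may still be well approximated. We have not identified the limit of $d_n$ when $\rho_n$ tends to a positive constant.

\appendix

\section{Proofs for Section \ref{s2}}

\begin{proof}[Proof of Proposition \ref{spec}]
Summing $h$ unit increments and rescaling the frequency gives
\[
f_h(x)=w(x)\,\frac{\sin^2(x/2)}{h^2\sin^2(x/2h)}\,\frac{f(x/h)}{w(x/h)},\qquad |x|\le\pi h .
\]
On this range $|x|/\pi\le h|\sin(x/2h)|\le|x|/2$. So (i) and (ii) follow from (B1). Summing (i) over translates gives (iii). Since $\mu_2(h)=h^\alpha\int f_h$, (iv) follows by dominated convergence.
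\end{proof}

\section{Proofs for Section \ref{s3}}\label{sB}

Put
\[
L=n-h,\qquad N=L/h,\qquad \beta=\max(1,\alpha),\qquad \eta=m^\beta/N .
\]
Then $N\sim n/h\to\infty$. All estimates are for large $n$. The first $m'$ coordinates of $\bM_n^*$ form the comparison vector for $m'$ lags, so $d_n$ is nondecreasing in $m$. Also, $\rho_n\to\infty$ when $m=\lfloor\sqrt N\log N\rfloor$. It therefore suffices to prove Theorem \ref{main} when
\begin{equation}\label{stand}
m\le\sqrt N\log N,
\end{equation}
which we assume from now on. In particular $m^s/N\to0$ for every $s<2$, and $\eta\to0$.

\medskip
\noindent{\sc Reduction to quadratic forms.}
Let $\mathcal H$ be the finite-dimensional Hilbert space spanned by $X(1),\dots,X(n)$. An orthonormal basis of $\mathcal H$ is a standard Gaussian vector $\xi$. For an operator $B$ on $\mathcal H$, let $I(B)=\xi^TB\xi-\tr B$. This depends only on the symmetric part of $B$, and $\Var I(B)=2\|B\|_\HS^2$ for symmetric $B$. We write $\|B\|$ for the operator norm, $u\otimes v$ for the operator $z\mapsto\ip{v,z}u$, and $u\odot v$ for its symmetric part. Thus $I(u\odot v)=uv-Euv$.

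Split $Y(1),\dots,Y(L)$ into $h$ \emph{strands} according to the residue $r$ of the index modulo $h$. Write a strand as $y_1,\dots,y_\ell$, where $|\ell-N|<1$, and put
\[
x_k=y_1+\dots+y_k,\qquad x_k'=y_\ell+\dots+y_{\ell-k+1},\qquad s(k)=\sum_{i=0}^{\ell-k}(y_{i+1}+\dots+y_{i+k})^2 .
\]
The average of $s(k)$ over the strands is $(N+1-k)h^{-\alpha}\msd(kh)$. Padding the strand with zeros on both sides shows that
\[
s(k)+\sum_{j<k}(x_j^2+x_j'^2)=\sum_{i,j}(k-|i-j|)_+\,y_iy_j .
\]
Hence $s(0)=0$, $s(1)=\sum y_i^2$, and for $1\le k<m$,
\begin{equation}\label{diff}
\frac{s(k+1)-2s(k)+s(k-1)}2=\sum_{i=1}^{\ell-k}y_iy_{i+k}-\frac{x_k^2-x_{k-1}^2}2-\frac{x_k'^2-x_{k-1}'^2}2 .
\end{equation}
Let $\cP$ be the space of real polynomials $g(x)=\sum_{k=0}^{m-1}a_k\cos kx$, and let $\cP_0=\{g\in\cP:g(0)=0\}$. Define the bulk and end operators
\begin{align*}
A(g)&=\frac1h\sum_r\sum_{k=0}^{m-1}a_k\sum_{i=1}^{\ell-k}y_i\odot y_{i+k},\\
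W(g)&=\frac1{2h}\sum_r\sum_{k=1}^{m-1}a_k\big(x_k\otimes x_k-x_{k-1}\otimes x_{k-1}+x_k'\otimes x_k'-x_{k-1}'\otimes x_{k-1}'\big),
\end{align*}
and let $Q(g)=I(A(g)-W(g))$. Summing \eqref{diff} twice gives
\begin{equation}\label{fej}
Q(\Phi_k)=(N+1-k)h^{-\alpha}\big(\msd(kh)-\mu_2(kh)\big),\qquad \Phi_k(x)=\frac{\sin^2(kx/2)}{\sin^2(x/2)} .
\end{equation}
Since $\Phi_1,\dots,\Phi_m$ is a basis of $\cP$, the $Q(g)$ are exactly the centered linear combinations of the entries of $\bM_n$.

For $M\ge1$ and $|x|\le\pi$, let $\ip x_M=|x|+1/M$ and $w_M(x)=\ip x_M^{1-\alpha}$, both extended periodically. Integrals of periodic functions are over $[-\pi,\pi]$. Put
\[
\|g\|_*^2=N\int g^2w_m^2 .
\]
The facts (F1)--(F5) and the lemmas used below are stated in Appendix \ref{sC}.

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{low}, $\Var Q(g)\ge c\|g\|_*^2$. Choose a basis $g_1,\dots,g_{m-1}$ of $\cP_0$ such that the variables $F_i=Q(g_i)$ are orthonormal. Choose $g_0\in\cP$ such that $R=Q(g_0)$ has variance 1, is orthogonal to $F=(F_i)$, and satisfies $ERR_n\ge0$. Then $(R,F)$ is the image of $\bM_n$ under an affine bijection. Let $(R^*,F^*)$ be the image of $\bM_n^*$, so that $d_n=\dtv((R,F),(R^*,F^*))$. Let $Z$ be an independent standard Gaussian vector in $\mathbb R^{m-1}$.

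\medskip\noindent\emph{Step 1: the comparison vector.}
If $\alpha\le3/2$, then $(R^*,F^*)$ has the law of $(\zeta_\alpha,Z)$. We claim that for $\alpha>3/2$,
\begin{equation}\label{step1}
\dtv\big((R^*,F^*),(\zeta_\alpha,Z)\big)\to0\qquad\text{and}\qquad\dtv(R,\zeta_\alpha)\to0 .
\end{equation}
Let $g\in\cP_0$ have $\Var Q(g)=1$. The operator $A(g)-W(g)$ has bounded Hilbert--Schmidt norm. Its operator norm is at most $C\sqrt\eta$, by Lemmas \ref{bulk}, \ref{edge} and \ref{low}. Since $W(1)=0$, $R_n$ is a multiple of $I(A(1))$. By Lemma \ref{var}(iii), for each $\varepsilon>0$ the operator $A(1)/\|A(1)\|_\HS$ is eventually within $\varepsilon$, in Hilbert--Schmidt norm, of an operator of rank at most $C_\varepsilon$. Hence $|\Cov(R_n,Q(g))|\le C\varepsilon+C'_\varepsilon\sqrt\eta$, uniformly in such $g$.

It follows that the unit vector $\mathbf e=\Cov((R,F),R_n)$ satisfies $|\mathbf e-(1,0,\dots,0)|\to0$, and so $R-R_n\to0$ in $L^2$. By Lemma \ref{var}(iii), $R\to\zeta_\alpha$ in law, and by (F4) in total variation. Moreover, $(R^*,F^*)$ is $\zeta_\alpha\mathbf e$ plus an independent standard Gaussian vector in $\mathbf e^\perp$. Its law is thus that of $(\zeta_\alpha,Z)$, rotated through an angle $o(1)$ in a plane containing the first axis. Since $\zeta_\alpha$ has a density and rotations act continuously on $L^1(\mathbb R^2)$, \eqref{step1} follows.

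\medskip\noindent\emph{Step 2: sufficiency.}
Suppose $\rho_n\to0$. With $\tW$ from Lemma \ref{edge}, put $A_i=A(g_i)$, $\tW_i=\tW(g_i)$ and $B_i=A_i-\tW_i$ for $i\ge1$. Then $F_i=I(B_i)$. For $g=\sum_{i\ge1}c_ig_i$, Lemmas \ref{edge} and \ref{low} give
\[
\|g\|_*+\|A(g)\|_\HS\le C|c|,\qquad\|\tW(g)\|_\HS\le C\sqrt\eta\,|c|,\qquad\|gw_N\|_\infty\le C\sqrt{m/N}\,|c| .
\]
The last bound says that $\sum_{i\ge1}g_i^2w_N^2\le Cm/N$ pointwise. Let $S=\sum A_i^2$, $U'=\sum\tW_i\tW_i^T$ and $V'=\sum\tW_i^T\tW_i$. By Lemmas \ref{bulk} and \ref{edge},
\[
\|S\|\le Cm/N,\qquad\tr S\le Cm,\qquad\|U'\|\le C\eta,\qquad\tr U'=\tr V'\le Cm\eta .
\]
The matrices $U=\sum B_iB_i^T$ and $V=\sum B_i^TB_i$ satisfy $U\le2(S+U')$ and $V\le2(S+V')$. Hence $\|U\|\le C\eta$, $\|V\|\le Cm\eta$, and
\[
\tr(U^2+UV)\le C\|S\|\tr(S+U'+V')+C\|U'\|\tr(U'+V')\le C(m^2/N+m\eta^2).
\]
Apply Lemma \ref{stein} with $t^2=m^{-1/2}$ and $A_0=A(g_0)-W(g_0)$. Since $\sqrt m\,\eta=m^{\beta+1/2}/N\le C\rho_n$, we have
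\[
\Delta^2\le C(m^2/N+m\eta^2+\sqrt m\,\eta)\le C\rho_n .
\]
Thus, with $\gamma=2|A_0\xi|^2$,
\begin{equation}\label{step2}
\dtv\big((R,F),(R,Z)\big)\le C_\varepsilon\sqrt{\rho_n}+P\big(\gamma\notin[2\varepsilon,1/(2\varepsilon)]\big).
\end{equation}
As $E\gamma=1$, the last probability is at most $C\sqrt\varepsilon$ by (F2) and Markov's inequality. So the left side tends to 0. For $\alpha>3/2$, this and \eqref{step1} give $d_n\to0$.

For $\alpha\le3/2$, take $\varepsilon=1/4$ in \eqref{step2}. By (F3) and Chebyshev's inequality, $d_n\le C(\sqrt{\rho_n}+\|A_0\|)$. Lemmas \ref{bulk}, \ref{edge} and \ref{low} give $\|A_0\|\le C(\epsilon_n+\sqrt\eta)\to0$, with $\epsilon_n$ as in Lemma \ref{low}. Hence $d_n\to0$. For $\alpha\le1$ we have $\epsilon_n=\sqrt\eta=\sqrt{m/N}$, which proves the upper bound in (iii).

\medskip\noindent\emph{Step 3: necessity for $\alpha\le3/2$.}
If $\rho_n\ge c$ along a subsequence, then $m\to\infty$ along it. So we may assume $m\ge3$. Let $M=m-1$ and $K(x)=\Phi_M(x)/M^2$. For the integers $i\in[M/4,M/2]$, whose number is of order $m$, put
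\[
K_i(x)=K(x-2\pi i/M)+K(x+2\pi i/M),\qquad q_i(x)=(1-\cos x)K_i(x)\in\cP .
\]
Then $\sum_iK_i\le2$, $\int K_i=4\pi/M$, $0\le q_iw_N\le CK_i$ and $\|q_i\|_*^2\asymp N/m$. By Lemmas \ref{bulk} and \ref{low},
\[
\Var Q\Big(\sum c_iq_i\Big)\le CN\int\Big(\sum|c_i|K_i\Big)^2\le C\frac Nm|c|^2 .
\]
So the vector $T$ with entries $T_i=\sqrt{m/N}\,Q(q_i)$ has covariance matrix of bounded norm.

Fix $i$ and write $A=A(q_i)$, $W=W(q_i)$. The same lemmas give $A\ge0$, $\|A\|\le C$, $\tr A\le CN/m$ and $\tr A^2\asymp N/m$. By the Cauchy--Schwarz inequality,
\[
\tr A^3\ge(\tr A^2)^2/\tr A\ge cN/m .
\]
By Lemma \ref{edge}, $\|W\|_\HS^2\le C\eta N/m=Cm^{\beta-1}$. Therefore
\begin{align*}
|\tr(A-W)^3-\tr A^3|&\le3\|A\|\|A\|_\HS\|W\|_\HS+3\|A\|\|W\|_\HS^2+\|W\|_\HS^3\\
&\le C\frac Nm\big(\sqrt\eta+\eta\,m^{(\beta-1)/2}\big)=o(N/m),
\end{align*}
because $\eta\,m^{(\beta-1)/2}\le m^{7/4}/N\to0$. The third cumulant of $T_i$ is $8(m/N)^{3/2}\tr(A-W)^3\ge c\sqrt{m/N}$. In the notation of Lemma \ref{cum},
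\[
\kappa_3(T)\ge cm/\sqrt N\ge c\sqrt{\rho_n}.
\]
Since $T$ is an affine image of $\bM_n$ and $\bM_n^*$ is Gaussian, $d_n\ge\bar d(T)$. Lemma \ref{cum} now gives necessity in (i), part (ii), and the lower bound in (iii).

\medskip\noindent\emph{Step 4: necessity for $\alpha>3/2$.}
Again we may assume $m\to\infty$. For a small constant $c_1>0$ and $(1-c_1)m\le k\le m-2$, now let
\[
q_k(x)=\cos kx-\cos(k+1)x\in\cP_0,\qquad H_k=A(q_k)-W(q_k),\qquad T_k=N^{-1/2}I(H_k).
\]
We have $|\sum c_kq_k(x)|\le|x|\,|\sum c_ke^{ikx}|$ and $|x|w_N(x)\le C$. By Lemmas \ref{bulk} and \ref{low}, $T$ has covariance matrix of bounded norm, and $\|A(q_k)\|\le C$.

The left end of a strand contributes
\[
x_k\odot(y_k-y_{k+1})-\tfrac12(y_k\otimes y_k+y_{k+1}\otimes y_{k+1})
\]
to the average defining $W(q_k)$, and the right end is symmetric. Put
\[
z_k=h^{-\alpha/2}(X(1+kh)-X(1)),\qquad z_k'=h^{-\alpha/2}(X(n)-X(n-kh)).
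\]
By Proposition \ref{spec}(iv), $\|x_k-z_k\|+\|x_k'-z_k'\|\le C$ on every strand. Let $\omega_k$ and $\omega_k'$ be the strand averages of $y_k-y_{k+1}$ and $y_{\ell-k+1}-y_{\ell-k}$. Then, in operator norm,
\begin{equation}\label{Hk}
-H_k=z_k\odot\omega_k+z_k'\odot\omega_k'+O(1).
\end{equation}
Consider the isometry $Y(j)\mapsto e^{ijx/h}$ into $L^2(f_h)$. It sends $z_k$ and $z_k'$ to functions bounded by $1/|\sin(x/2)|$. It sends $\omega_k$ and $\omega_k'$ to $e^{ikx}\psi_1(x)$ and $e^{-ikx}\psi_2(x)$, where $\psi_1,\psi_2$ do not depend on $k$ and
\[
|\psi_1(x)|=|\psi_2(x)|=\frac{2\sin^2(x/2)}{h|\sin(x/2h)|}\le2|\sin(x/2)| .
\]
Proposition \ref{spec} now has three consequences.
\begin{itemize}
\item $\|\omega_k\|=\|\omega_k'\|\asymp1$, and $\|z_m\|^2\ge c\int_0^{1/m}m^2w\ge cm^\alpha$.
\item The inner product of any $z_j$ or $z_j'$ with any $\omega_k$ or $\omega_k'$ is at most $2\int f_h\le C$ in modulus.
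\item The numbers $\ip{\omega_k,\omega_k'}$ are Fourier coefficients, at distinct indices, of the periodization of $\psi_1\overline{\psi_2}f_h$. That function is bounded by $Cx^2w(x)\le C$, so $\sum_k\ip{\omega_k,\omega_k'}^2\le C$.
\end{itemize}
Let $u=z_m/\|z_m\|$. For small $c_1$ we have $\ip{z_k,u}\ge\|z_m\|-\|z_m-z_k\|\ge cm^{\alpha/2}$. Also $|\ip{z_k',u}|\le Cm^{\alpha/2}$. By \eqref{Hk},
\[
-2\ip{H_ku,\omega_k}=\|\omega_k\|^2\ip{z_k,u}+\ip{\omega_k,\omega_k'}\ip{z_k',u}+O(1).
\]
So $\|H_ku\|\ge cm^{\alpha/2}$ for all but a bounded number of the indices $k$. Consequently $\|\sum_kH_k^2\|\ge cm^{1+\alpha}$.

The joint cumulant of $(T_k,T_k,T_l,T_l)$ is
\[
\frac{16}{N^2}\big\{2\tr(H_k^2H_l^2)+\tr(H_kH_lH_kH_l)\big\}\ge\frac{16}{N^2}\tr(H_k^2H_l^2).
\]
The sum of these cumulants over $k,l$ is at least $16N^{-2}\|\sum H_k^2\|^2\ge cm^{2+2\alpha}/N^2$. There are at most $m^2$ of them, so
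\[
\kappa_4(T)\ge cm^{1+2\alpha}/N^2\ge c\rho_n^2 .
\]
Finally, $T$ is a linear image of $F$, so \eqref{step1} gives $d_n\ge\bar d(T)-o(1)$. Lemma \ref{cum} yields necessity in (i), and (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $\rho_n\to0$. If $\alpha<3/2$, the normalized covariance matrix tends to $\Sigma$ by \eqref{fej} and Lemma \ref{var}(i). The functions $|e^{ikx}-1|^2$, $1\le k\le m$, are linearly independent, so $\Sigma$ is nonsingular. Theorem \ref{main} gives (i).

If $\alpha\ge3/2$, then $\Phi_k-k^2$ is a fixed element of $\cP_0$. Lemmas \ref{bulk}, \ref{low} and \ref{var} give $\Var Q(\Phi_k-k^2)\le CN=o(\Var Q(1))$. Hence $Q(\Phi_k)/\sqrt{\Var Q(1)}-k^2R_n\to0$ in $L^2$. By Theorem \ref{main}, $R_n\to\zeta_\alpha$ in law. The constants come from Lemma \ref{var}(ii) and (iii).
\end{proof}

\section{Auxiliary results}\label{sC}

We use the following published facts. Their constants do not depend on the dimension of $\xi$.
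\begin{itemize}
\item[(F1)] For $|s|<1$, the projections of a Fourier series onto intervals of frequencies are uniformly bounded on $L^2([-\pi,\pi],|x|^sdx)$ (Hunt, Muckenhoupt and Wheeden 1973).
\item[(F2)] If $\Pi\neq0$ is a polynomial in $\xi$ of degree at most $j$, then $P(|\Pi|\le s)\le C_j(s/\|\Pi\|_2)^{1/j}$ (Carbery and Wright 2001). Also $\|\Pi\|_p\le C_{j,p}\|\Pi\|_2$ for $p<\infty$, by hypercontractivity.
\item[(F3)] Let $A_0$ be symmetric with $\Var I(A_0)=1$, and let $\gamma=2|A_0\xi|^2$. Then $\dtv(I(A_0),\mathcal N(0,1))\le2\sqrt{\Var\gamma}$ (Nourdin and Peccati 2012, Chapter 5). Here $\Var\gamma=8\tr A_0^4\le4\|A_0\|^2$.
\item[(F4)] If a sequence in the second Wiener chaos converges in law to a nonconstant limit, then the limit has a density and the convergence holds in total variation (Nourdin and Poly 2013).
\item[(F5)] For a smooth vector field $v$, let $\delta(v)=\ip{v,\xi}-\operatorname{div}v$. Then $E\ip{v,\nabla G}=E\,G\delta(v)$ and $E\delta(v)^2\le E|v|^2+E\|\nabla v\|_\HS^2$, provided $v$, $G$ and their gradients are square integrable (Nualart 2006, Section 1.3).
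\end{itemize}

The first lemma belongs to the theory of weighted polynomial inequalities (Mastroianni and Totik 2000). We include its short proof.

\begin{lemma}\label{poly}
Let $q$ be a complex trigonometric polynomial of degree at most $M$, where $M\ge1$, and let $|s|\le2$. Then
\begin{equation}\label{nik}
\big(|q(x)|^2+M^{-2}|q'(x)|^2\big)\ip x_M^s\le CM\int|q(y)|^2\ip y_M^s\,dy .
\end{equation}
In particular, for some $c_0>0$, any set of measure at most $c_0/M$ carries at most half of the last integral. If $|s|<1$, then
\begin{equation}\label{equiv}
\int|q|^2|x|^s\asymp\int|q|^2\ip x_M^s\asymp\int|q|^2x^2\ip x_M^{s-2}.
\end{equation}
\end{lemma}

The next four lemmas assume (B1), (B2) and \eqref{stand}.

\begin{lemma}\label{bulk}
For $g$ and any finite family $(g_i)$ in $\cP$,
\[
\Big\|\sum_iA(g_i)^2\Big\|\le C\Big\|\sum_ig_i^2w_N^2\Big\|_\infty,\qquad\|A(g)\|_\HS^2\le CN\int g^2w_N^2 .
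\]
If $g\ge0$, then $A(g)\ge0$ and $\tr A(g)\le CN\int gw_N$.
\end{lemma}

\begin{lemma}\label{edge}
There are operators $\tW(g)$, linear in $g\in\cP$ and with symmetric part $W(g)$, such that
\[
\|W(g)\|_\HS^2\le\|\tW(g)\|_\HS^2\le C\eta\|g\|_*^2 .
\]
If $\|\sum c_ig_i\|_*\le|c|$ for all real vectors $c$, then $\|\sum_i\tW(g_i)\tW(g_i)^T\|\le C\eta$.
\end{lemma}

\begin{lemma}\label{low}
For large $n$ and all $g\in\cP$, we have $\Var Q(g)\asymp\|A(g)\|_\HS^2\ge c\|g\|_*^2$. If $g\in\cP_0$, then $\|gw_N\|_\infty\le C\sqrt{m/N}\,\|g\|_*$. If $\alpha\le3/2$ and $g\in\cP$, then $\|gw_N\|_\infty\le C\epsilon_n\|A(g)\|_\HS$, where $\epsilon_n=(m/N)^{3/2-\beta}$ for $\alpha<3/2$ and $\epsilon_n=(\log N)^{-1/2}$ for $\alpha=3/2$.
\end{lemma}

\begin{lemma}\label{var}
\begin{itemize}
\item[(i)] If $\alpha<3/2$ and $h\to\infty$, then $N^{-1}\Cov(Q(\Phi_k),Q(\Phi_l))\to\Sigma_{kl}$ for fixed $k,l$.
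\item[(ii)] If $\alpha=3/2$, then $\Var Q(1)\sim4\tau^2N\log N$.
\item[(iii)] If $\alpha>3/2$, then $N^{1-\alpha}A(1)$ is represented, through an isometry, by a kernel that converges in $L^2(\mathbb R^2)$ to $c_fk_\alpha$. Moreover, $\|c_fk_\alpha\|_2^2=\tau^2/\{(2\alpha-3)(\alpha-1)\}$.
\end{itemize}
\end{lemma}

The last two lemmas concern general Gaussian quadratic forms. In the first, it matters that $\Delta$ does not contain $\tr V^2$, which need not be small in our application.

\begin{lemma}\label{stein}
Let $A_0$ be symmetric, and let $B_1,\dots,B_k$ be real matrices with $\|\sum c_iB_i\|_\HS\le K|c|$ for all $c$. Suppose that $R=I(A_0)$ and the $F_i=I(B_i)$ are orthonormal. Put $U=\sum B_iB_i^T$, $V=\sum B_i^TB_i$, $\gamma=2|A_0\xi|^2$ and, for $t\in(0,1]$,
\[
\Delta^2=\tr(U^2+UV)+t^{-2}\|U\|+t^2\|V\| .
\]
If $Z$ is standard Gaussian in $\mathbb R^k$ and independent of $R$, then for $0<\varepsilon\le1/4$,
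\[
\dtv\big((R,F),(R,Z)\big)\le C_{K,\varepsilon}\Delta+P\big(\gamma\notin[2\varepsilon,1/(2\varepsilon)]\big).
\]
\end{lemma}

\begin{lemma}\label{cum}
Let $T$ be a vector of centered quadratic forms in $\xi$, with $\|\Cov(T)\|\le K$. Let $\bar d(T)$ be its total variation distance from $\mathcal N(0,\Cov(T))$. For $j\in\{3,4\}$, let $\kappa_j(T)$ be the Euclidean norm of the array of its joint cumulants of order $j$. Then $\bar d(T)\to1$ whenever $\kappa_j(T)\to\infty$ with $K$ fixed. If $\bar d(T)\le1/2$, then $\kappa_j(T)\le C_{K,\varepsilon}\bar d(T)^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$.
\end{lemma}

\section{Additional proofs}

\begin{proof}[Proof of Lemma \ref{poly}]
Take $\psi\in C_c^\infty(\mathbb R)$ equal to 1 on $[-1,1]$, and let $k(x)=(2\pi)^{-1}\sum_j\psi(j/M)e^{ijx}$. Then $q=q*k$. Poisson summation gives $|k(x)|+|k'(x)|/M\le CM(1+M|x|)^{-4}$ on $[-\pi,\pi]$. With $|x-y|$ the distance on the circle, we also have
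\begin{equation}\label{peetre}
\ip x_M/\ip y_M\le1+M|x-y| .
\end{equation}
So \eqref{nik} follows from the Cauchy--Schwarz inequality.

The three weights in \eqref{equiv} are comparable outside $|x|\le c_0/(2M)$, and that outer region carries at least half of the middle integral. On $|x|\le c_0/(2M)$, each weight has integral at most $CM^{-1-s}$, while $|q|^2$ is at most $CM^{1+s}$ times the middle integral. This proves \eqref{equiv}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{bulk}]
By convexity it suffices to treat one strand. Let $\hat y(x)=\sum_jy_je^{ijx}$ and, for $u\in\mathcal H$, let $\hat u(x)=\sum_j\ip{y_j,u}e^{ijx}$. The operator of the strand is
\[
A_r(g)u=\frac1{2\pi}\int g\,\hat y\,\overline{\hat u}.
\]
It is nonnegative when $g\ge0$. By Proposition \ref{spec}(iii) and (F1), $\|\int\hat y\,\overline\varphi\|^2\le C\int|\varphi|^2w$ for all $\varphi\in L^2(w)$. By duality, $\int|\hat u|^2/w\le C\|u\|^2$. Taking $\varphi=g\hat u$ and using \eqref{equiv} with $M=2N$, we get
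\begin{equation}\label{Au}
\|A_r(g)u\|^2\le C\int g^2w_N|\hat u|^2,\qquad\int|\hat u|^2/w_N\le C\|u\|^2 .
\end{equation}
Summing over the $g_i$ proves the first bound.

When $u$ runs over an orthonormal basis, \eqref{equiv} and \eqref{peetre} give
\[
\sum_u|\hat u(x)|^2=\|\hat y(x)\|^2\le Cw_N(x)\int N^2(1+N|z|)^{|1-\alpha|-2}dz\le CNw_N(x),
\]
since $|1-\alpha|<1$. This gives the trace bound and, with \eqref{Au}, the Hilbert--Schmidt bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{edge}]
By convexity it suffices to treat one end of one strand. By time reversal we may take the left end. Let $\nu(\lambda)=\ip\lambda_m^{-1-\alpha}$, so that $\int\nu\le Cm^\alpha$. Let $\mathcal L$ be the real Hilbert space of $\varphi\in L^2[-\pi,\pi]$ with $\varphi(-\lambda)=\overline{\varphi(\lambda)}$, and put $\varphi_k=(e^{ik\lambda}-1)\sqrt\nu\in\mathcal L$. For $g=\sum a_k\cos kx$, let
\[
q(\lambda)=\sum_{k=1}^{m-1}a_ke^{ik\lambda},\qquad D_g(\lambda)=(1-e^{-i\lambda})q(\lambda).
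\]
By Proposition \ref{spec}(iii) and \eqref{equiv},
\[
\Big\|\sum_{k=1}^{m-1}a_ky_k\Big\|^2\le C\int|q|^2w\asymp\int|D_g|^2\nu=\Big\|\sum_{k=1}^{m-1}a_k(\varphi_k-\varphi_{k-1})\Big\|_2^2 .
\]
So there is a linear map $J:\mathcal L\to\mathcal H$ with $\|J\|\le C$ and $J\varphi_k=x_k$ for $0\le k<m$. By (F1), \eqref{equiv} and the bound $w_m\ge cm^{\alpha-\beta}$,
\begin{equation}\label{Dg}
\int|D_g|^2\nu\le C\int g^2w_m\le Cm^{\beta-\alpha}N^{-1}\|g\|_*^2 .
\end{equation}

The end term $\frac12\sum a_k(x_k\otimes x_k-x_{k-1}\otimes x_{k-1})$ is the image under $J\otimes J$ of
\[
\tfrac12\{D_g(\lambda+\mu)-D_g(\lambda)-D_g(\mu)\}\sqrt{\nu(\lambda)\nu(\mu)} .
\]
This kernel is the symmetric part of
\[
b_g(\lambda,\mu)=\big\{1_{\{|\lambda|>|\mu|\}}D_g(\lambda+\mu)-D_g(\lambda)\big\}\sqrt{\nu(\lambda)\nu(\mu)}\ \in\mathcal L\otimes\mathcal L .
\]
We take $Jb_gJ^T$ as the contribution of this end to $\tW(g)$. Note that $b_g(\cdot,\mu)=\sqrt{\nu(\mu)}\,\mathcal T_\mu(D_g\sqrt\nu)$, where
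\[
\mathcal T_\mu\varphi(\lambda)=1_{\{|\lambda|>|\mu|\}}\sqrt{\frac{\nu(\lambda)}{\nu(\lambda+\mu)}}\,\varphi(\lambda+\mu)-\varphi(\lambda).
\]
If $|\lambda|>|\mu|$, then $\ip{\lambda+\mu}_m\le2\ip\lambda_m$. So $\|\mathcal T_\mu\|\le C$ on complex $L^2$, uniformly in $\mu$. Integrating over $\mu$ and using \eqref{Dg} gives $\|b_g\|_2^2\le C\eta\|g\|_*^2$.

For a family $(g_i)$ as in the statement, \eqref{Dg} and duality give
\[
\sum_i|\ip{D_{g_i}\sqrt\nu,\varphi}|^2\le Cm^{\beta-\alpha}N^{-1}\|\varphi\|_2^2
\]
for every complex $\varphi\in L^2$. Hence, for $u\in\mathcal L$,
\[
\sum_i\|b_{g_i}^Tu\|_2^2=\int\nu(\mu)\sum_i|\ip{D_{g_i}\sqrt\nu,\mathcal T_\mu^*u}|^2\,d\mu\le C\eta\|u\|_2^2 .
\]
Since $\|J\|\le C$, the second claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{low}]
We have $A(g)=h^{-1}\sum_ka_k\sum_{j=1}^{L-kh}Y(j)\odot Y(j+kh)$. Represent $Y(j)$ by $e^{ijx/h}$ in the first factor and by $e^{-ijy/h}$ in the second. Put $x=u+v/2$ and $y=u-v/2$, and sum the geometric series in $j$. This gives
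\[
\|A(g)\|_\HS^2=\iint\Big(\sum_ka_k\sigma_k(v)\cos ku\Big)^2f_h(x)f_h(y)\,du\,dv,\qquad\sigma_k(v)=\frac{\sin((N-k)v/2)}{h\sin(v/2h)} .
\]
For $|v|\le1/N$ we have $\sigma_0(v)\ge N/2$ and $|\sigma_k(v)-\sigma_0(v)|\le2k$. So the sum in parentheses is $\sigma_0(v)g(u)+e_v(u)$, where $e_v\in\cP$ and $\|e_v\|_2\le2m\|g\|_2$. Its square is at least $N^2g^2/8-e_v^2$. If also $1/N\le|u|\le\pi-1/N$, then $f_h(x)f_h(y)\ge cw(u)^2$. Hence, for every measurable set $\Omega$ of such $u$,
\begin{equation}\label{Om}
N\int_\Omega g^2w^2\le C\|A(g)\|_\HS^2+\frac CN\sup_{|v|\le1/N}\int_\Omega e_v^2w^2 .
\end{equation}
Take $\Omega=\{c_0/(4m)\le|u|\le\pi-1/N\}$, on which $w\asymp w_m$. By Lemma \ref{poly}, the left side is at least $c\|g\|_*^2$. Since $\max w_m/\min w_m\le Cm^{|1-\alpha|}$, the last term is at most $C(m^{1+|1-\alpha|}/N)^2\|g\|_*^2=o(1)\|g\|_*^2$. Thus $\|A(g)\|_\HS\ge c\|g\|_*$. Lemma \ref{edge} then gives $\|W(g)\|_\HS\le C\sqrt\eta\,\|A(g)\|_\HS$, and the variance statement follows.

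By \eqref{nik}, applied to $g$ and to its derivative,
\begin{equation}\label{sup}
\|gw_m\|_\infty+\sup_{|x|\le1/m}|g(x)-g(0)|\,w(x)\le C\sqrt{m/N}\,\|g\|_* .
\end{equation}
We have $w_N\le(N/m)^{\beta-1}w_m$. This proves the last claim for $\alpha<3/2$, and the claim on $\cP_0$ for $\alpha\le1$. For $\alpha>1$ we have $w_N\le w$, and $w\le Cw_m$ on $|x|\ge1/m$. So \eqref{sup} gives
\begin{equation}\label{sup2}
\|gw_N\|_\infty\le N^{\alpha-1}|g(0)|+C\sqrt{m/N}\,\|g\|_* ,
\end{equation}
which completes the claim on $\cP_0$.

Finally let $\alpha=3/2$ and take $\Omega=[1/N,1/m]$ in \eqref{Om}. Since $\|e_v\|_\infty^2\le Cm^3\|g\|_2^2$, the last term is at most $Cm^3N^{-2}(\log N)\|g\|_*^2\le C\|g\|_*^2$. Together with \eqref{sup}, this yields $Ng(0)^2\log(N/m)\le C\|A(g)\|_\HS^2$. Now use \eqref{sup2} and $\log(N/m)\asymp\log N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{var}]
With $\sigma_0$ as in the last proof and $\varphi$ supported in $[-\pi h,\pi h]$, put
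\[
\mathcal B(\varphi)=\frac1{Nh^2}\sum_{j,l=1}^L\Big|\int e^{i(j-l)x/h}\varphi(x)\,dx\Big|^2=\frac1N\iint\sigma_0(x-y)^2\varphi(x)\overline{\varphi(y)}\,dx\,dy .
\]
The Fej\'er kernel $\sigma_0^2/N$ has period $2\pi h$ and mass $2\pi$ per period. It is at most $\min\{N,\pi^2/(Nv^2)\}$ for $|v|\le\pi h$. Thus $\sqrt{\mathcal B}$ is a seminorm and
\begin{equation}\label{B}
\mathcal B(\varphi)\le\min\{2\pi\|\varphi\|_2^2,\ N\|\varphi\|_1^2\}.
\end{equation}

(i) Extending the sum in \eqref{msd} from $j\le n-kh$ to $j\le L$ changes $Q(\Phi_k)$ by $O(1)$ in $L^2$. The extended sums have covariance $2N\mathcal B(\varphi_h)$, where
\[
\varphi_h(x)=(e^{ikx}-1)(e^{-ilx}-1)|e^{ix}-1|^{-2}f_h(x).
\]
Since $\alpha<3/2$, $\varphi_h\to\varphi_\infty$ in $L^2(\mathbb R)$ by dominated convergence. For continuous $\varphi$ with compact support, $\mathcal B(\varphi)\to2\pi\|\varphi\|_2^2$. By \eqref{B} and approximation, $2\mathcal B(\varphi_h)\to4\pi\|\varphi_\infty\|_2^2=\Sigma_{kl}$.

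(ii) We have $\Var Q(1)=2N\mathcal B(f_h)$. Fix a large $a$. By \eqref{B}, the parts of $f_h$ on $|x|\le a/N$ and on $|x|\ge1/a$ have seminorm at most $C_a$. Let $\varphi=w1_{\{a/N<|x|<1/a\}}$. The remaining part of $f_h$ lies between $(1-o_a(1))c_f\varphi$ and $(1+o_a(1))c_f\varphi$, where $o_a(1)\to0$ as $a\to\infty$.

By \eqref{B}, $\mathcal B(\varphi)\le4\pi\log N$. Restricting the double integral to $2a/N<|x|<1/(2a)$ and $|x-y|\le\sqrt a/N$ gives $\mathcal B(\varphi)\ge(4\pi-o_a(1))\log N-C_a$. Hence $\Var Q(1)\sim8\pi c_f^2N\log N$.

For $1<\alpha<2$, differentiating $\theta|t|^\alpha=c_f\int|e^{itx}-1|^2|x|^{-1-\alpha}dx$ twice shows that
\begin{equation}\label{FT}
c_f\int_{\mathbb R}e^{itx}|x|^{1-\alpha}dx=\tau|t|^{\alpha-2}
\end{equation}
as distributions. At $\alpha=3/2$ this gives $\tau^2=2\pi c_f^2$, which proves (ii).

(iii) Let $\phi_n(x)=N^{1-\alpha}f_h(x/N)$, supported on $|x|\le\pi L$. Then $\phi_n\le Cw$ and $\phi_n\to c_fw$ pointwise. The isometry $Y(j)\mapsto N^{\alpha/2-1}e^{ijx/L}\sqrt{\phi_n(x)}$ takes $N^{1-\alpha}A(1)$ to
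\[
\frac1L\sum_{j=1}^Le^{ij(x+y)/L}\sqrt{\phi_n(x)\phi_n(y)} ,
\]
which tends to $c_fk_\alpha$ almost everywhere. On $|x+y|\le3\pi L/2$, its squared modulus is at most $C(1+|x+y|)^{-2}w(x)w(y)$. This is integrable, because $w\in L^1(\mathbb R)+L^2(\mathbb R)$. On the rest of the support, $|x|,|y|\ge\pi L/2$, and the squared modulus has integral $O(L^{3-2\alpha})\to0$. This proves convergence in $L^2$. By \eqref{FT},
\[
\|c_fk_\alpha\|_2^2=\tau^2\int_0^1\!\!\int_0^1|s-t|^{2\alpha-4}ds\,dt=\frac{\tau^2}{(2\alpha-3)(\alpha-1)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{stein}]
Constants in this proof depend only on $K$ and $\varepsilon$. Put $B_0=tA_0$ and $F_0=R/t$. For $0\le i,j\le k$, let $v_i=B_i\xi$ and $\Gamma_{ij}=\ip{v_i,\nabla F_j}$. Since $\delta(v_i)=I(B_i)$, (F5) shows that $E\Gamma$ is the identity. Also $\Gamma_{00}=\gamma$.

Let $\Gamma^\circ=\operatorname{diag}(\gamma,1,\dots,1)$. Let $\Xi$ be the vector that lists the entries of $\Gamma-\Gamma^\circ$ and the variables $\ip{v_i,v_j}-E\ip{v_i,v_j}$ for $i,j\ge1$. Its entries are centered quadratic forms, so $E|\nabla\Xi|^2=2E|\Xi|^2$. With sums over $i,j\ge1$,
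\[
\sum\|B_i^TB_j\|_\HS^2=\tr U^2,\qquad\sum\|B_jB_i\|_\HS^2=\tr UV,
\]
\[
\sum\|A_0B_i\|_\HS^2\le\|U\|,\qquad\sum\|B_iA_0\|_\HS^2\le\|V\| .
\]
Since $\Var I(B)\le2\|B\|_\HS^2$ for every $B$, we obtain
\begin{equation}\label{Xi}
E|\Xi|^2+E|\nabla\Xi|^2\le C\Delta^2 .
\end{equation}

\emph{Localization.} Let $\chi=\chi_1(|\Xi|^2)\chi_2(\gamma)$, where $\chi_1,\chi_2$ are smooth with values in $[0,1]$. The first factor equals 1 for $|\Xi|\le\varepsilon/4$ and 0 for $|\Xi|\ge\varepsilon/2$. The second equals 1 on $[2\varepsilon,1/(2\varepsilon)]$ and 0 outside $[\varepsilon,1/\varepsilon]$. By \eqref{Xi},
\begin{equation}\label{chi}
E(1-\chi)\le C\Delta+P\big(\gamma\notin[2\varepsilon,1/(2\varepsilon)]\big).
\end{equation}
On the support of $\chi$, we have $\|\Gamma^{-1}\|\le2/\varepsilon$, $|\nabla\gamma|=4|A_0^2\xi|\le C$ and
\begin{equation}\label{frame}
\Big|\sum_{j=0}^kc_jv_j\Big|\le C|c| .
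\end{equation}
Indeed, there $|v_0|^2\le\gamma/2$, and the Gram matrix of $v_1,\dots,v_k$ is within $\varepsilon/2$ of its mean, whose norm is at most $K^2$.

Define
\[
\Lambda=\chi\{\Gamma^{-1}-(\Gamma^\circ)^{-1}\}=-\chi\,\Gamma^{-1}(\Gamma-\Gamma^\circ)(\Gamma^\circ)^{-1},\qquad u_i=\sum_{j=0}^k\Lambda_{ij}v_j\quad(i\ge1).
\]
Then $\chi v_i+u_i=\chi\sum_j(\Gamma^{-1})_{ij}v_j$, and so
\begin{equation}\label{dual}
\ip{\chi v_i+u_i,\nabla F_l}=\chi1_{\{i=l\}},\qquad1\le i\le k,\quad0\le l\le k .
\end{equation}
We have $\|\Lambda\|_\HS\le C|\Xi|$. Each partial derivative satisfies $\|\partial\Lambda\|_\HS\le C(|\partial\Xi|+|\Xi||\partial\gamma|)$ and vanishes off the support of $\chi$. Also $\nabla u_i=\sum_jv_j\otimes\nabla\Lambda_{ij}+\sum_j\Lambda_{ij}B_j$. By (F5), \eqref{frame}, the hypothesis on the $B_j$ and \eqref{Xi},
\begin{equation}\label{e1}
\sum_{i\ge1}E\delta(u_i)^2\le CE\big(\|\Lambda\|_\HS^2+|\nabla\Lambda|^2\big)\le C\Delta^2 .
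\end{equation}
Next, $\ip{\nabla\gamma,v_i}=4\xi^TA_0^2B_i\xi$ has second moment at most $C\|A_0B_i\|_\HS^2$, because $\|A_0\|_\HS\le1$. The part of $\nabla\chi$ that comes from $\chi_1$ has norm at most $C|\nabla\Xi|$, and we apply to it the dual form of \eqref{frame}. Together these give
\begin{equation}\label{e2}
\sum_{i\ge1}E\ip{\nabla\chi,v_i}^2\le CE|\nabla\Xi|^2+C\|U\|\le C\Delta^2 .
\end{equation}

\emph{Stein's equation.} Let $\varphi\in C_c^\infty(\mathbb R\times\mathbb R^k)$ take values in $[0,1]$, and put $\bar\varphi(r)=E\varphi(r,Z)$. Let $P_s$ be the Ornstein--Uhlenbeck semigroup acting on the second argument, and let $\Psi=-\int_0^\infty\nabla_xP_s\varphi\,ds$. Then $\Psi$ has bounded derivatives and
\[
\operatorname{div}_x\Psi-\ip{x,\Psi}=\varphi-\bar\varphi,\qquad|\Psi|\le\int_0^\infty\frac{e^{-s}\,ds}{\sqrt{1-e^{-2s}}}=\frac\pi2 .
\]
Evaluate these functions at $(F_0,F)$. By \eqref{dual}, the chain rule and (F5),
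\[
E\,\chi\operatorname{div}_x\Psi=\sum_{i\ge1}E\,\Psi_i\,\delta(\chi v_i+u_i)=\sum_{i\ge1}E\,\Psi_i\big\{\chi F_i-\ip{\nabla\chi,v_i}+\delta(u_i)\big\}.
\]
By \eqref{e1} and \eqref{e2}, $|E\,\chi(\varphi-\bar\varphi)|\le C\Delta$. Add \eqref{chi} and take the supremum over $\varphi$. Rescaling the first coordinate does not change the total variation distance, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cum}]
Let $Z\sim\mathcal N(0,\Cov(T))$, and suppose $\kappa=\kappa_j(T)>0$. Put
\[
\Pi(x)=\kappa^{-1}\sum_{i_1,\dots,i_j}\operatorname{cum}(T_{i_1},\dots,T_{i_j})\,{:}x_{i_1}\cdots x_{i_j}{:}\,,
\]
with Wick products taken with respect to the law of $Z$. Then $E\Pi(Z)=0$ and $E\Pi(Z)^2\le j!K^j$. For $j=3,4$, the expectation of a Wick product evaluated at $T$ is the corresponding cumulant. So $E\Pi(T)=\kappa$.

The variable $\Pi(T)$ is a polynomial of degree at most 8 in $\xi$. Comparing the probabilities of $\{|\Pi|\le s\}$ by Chebyshev's inequality and (F2) gives
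\[
\bar d(T)\ge1-Cs^{-2}-C\big(s/\|\Pi(T)\|_2\big)^{1/8},\qquad s>0 .
\]
Since $\|\Pi(T)\|_2\ge\kappa$, the first claim follows. If $\bar d(T)\le1/2$, the same inequality shows that $\|\Pi(T)\|_2\le C$. Couple $T$ and $Z$ so that $P(T\ne Z)=\bar d(T)$. H\"older's inequality and (F2) then give
\[
\kappa=E\{\Pi(T)-\Pi(Z)\}\le\big(\|\Pi(T)\|_{1/\varepsilon}+\|\Pi(Z)\|_{1/\varepsilon}\big)\bar d(T)^{1-\varepsilon}\le C_{K,\varepsilon}\bar d(T)^{1-\varepsilon}.\qedhere
\]
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bai, S. and Taqqu, M. S. (2013), Multivariate limit theorems in the context of long-range dependence, \emph{J. Time Ser. Anal.} 34.
\item Bony, J.-M. (1981), Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees partielles non lin\'eaires, \emph{Ann. Sci. \'Ecole Norm. Sup.} 14.
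\item Bubeck, S., Ding, J., Eldan, R. and R\'acz, M. Z. (2016), Testing for high-dimensional geometry in random graphs, \emph{Random Structures Algorithms} 49.
\item Butucea, C., Meister, A. and Rohde, A. (2024), Asymptotic equivalence of locally stationary processes and bivariate Gaussian white noise, arXiv:2410.05751.
\item Carbery, A. and Wright, J. (2001), Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, \emph{Math. Res. Lett.} 8.
\item Didier, G. and Zhang, K. (2017), The asymptotic distribution of the pathwise mean squared displacement in single particle tracking experiments, \emph{J. Time Ser. Anal.} 38; arXiv:1507.06567.
\item Dobrushin, R. L. and Major, P. (1979), Non-central limit theorems for non-linear functionals of Gaussian fields, \emph{Z. Wahrsch. Verw. Gebiete} 50.
\item Hosking, J. R. M. (1996), Asymptotic distributions of the sample mean, autocovariances, and autocorrelations of long-memory time series, \emph{J. Econometrics} 73.
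\item Hunt, R., Muckenhoupt, B. and Wheeden, R. (1973), Weighted norm inequalities for the conjugate function and Hilbert transform, \emph{Trans. Amer. Math. Soc.} 176.
\item Mastroianni, G. and Totik, V. (2000), Weighted polynomial inequalities with doubling and $A_\infty$ weights, \emph{Constr. Approx.} 16.
\item Nourdin, I. and Peccati, G. (2012), \emph{Normal Approximations with Malliavin Calculus}, Cambridge University Press.
\item Nourdin, I. and Poly, G. (2013), Convergence in total variation on Wiener chaos, \emph{Stochastic Process. Appl.} 123.
\item Nourdin, I. and Rosi\'nski, J. (2014), Asymptotic independence of multiple Wiener--It\^o integrals and the resulting limit laws, \emph{Ann. Probab.} 42.
\item Nualart, D. (2006), \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer.
\item Pimentel, L. P. R. (2022), Integration by parts and the KPZ two-point function, \emph{Ann. Probab.} 50.
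\item Rosenblatt, M. (1961), Independence and dependence, \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, Vol. 2.
\item Taqqu, M. S. (1975), Weak convergence to fractional Brownian motion and to the Rosenblatt process, \emph{Z. Wahrsch. Verw. Gebiete} 31.
\item Tudor, C. A. (2023), Multidimensional Stein method and quantitative asymptotic independence, arXiv:2302.09946.
\item Xiao, H. and Wu, W. B. (2011), Asymptotic inference of autocovariances of stationary processes, arXiv:1105.3423.
\item Zhang, K., Crizer, K. P. R., Schoenfisch, M. H., Hill, D. B. and Didier, G. (2018), Fluid heterogeneity detection based on the asymptotic distribution of the time-averaged mean squared displacement in single particle tracking experiments, arXiv:1805.06295.
\end{list}

\end{document}
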